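\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\begin{frontmatter}
\title{An exponential trade-off between computational complexity and memory usage for multi-frontal elimination in any fixed ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A direct solver that runs short of memory may discard entries of its factors and compute them again. This paper determines what that costs. We consider classical Gaussian elimination in an arbitrary but fixed ordering, with any schedule, any order of summation and unlimited recomputation. If the ordering has a front of order $k$, then with $M\ge k$ words of memory at least $c\,k^3\,2^{ck^2/M}$ operations are needed. For tensor-product B-splines with $N$ unknowns on sufficiently fine structured meshes in two and three dimensions, we give a multi-frontal solver that attains this bound, up to the values of the constants, for every $M\ge CN$. In three dimensions the optimal cost is thus $N^2\,2^{\Theta(N^{4/3}/M)}$ for $C^0$ spaces and $p^3N^2\,2^{\Theta(p^2N^{4/3}/M)}$ for $C^{p-1}$ spaces of degree $p$, up to constant factors. Within polynomial time, recomputation lowers the usual three-dimensional memory estimates by a factor of order $\log N$, and by no more.
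\end{abstract}
\end{frontmatter}

\section{Introduction}

The aim of this paper is to find how much memory a multi-frontal direct solver needs, and how its running time grows when it is given less than the usual amount. Collier, Pardo, Paszynski and Calo \cite{CPPC} estimated both costs for B-splines of degree $p$ on structured meshes. With $N$ unknowns in three dimensions and $N$ large, they obtain $\bigO(N^2)$ floating point operations (FLOPS) and $\bigO(N^{4/3})$ memory for $C^0$ spaces. For $C^{p-1}$ spaces they obtain $\bigO(p^3N^2)$ and $\bigO(p^2N^{4/3})$. This cost of continuity is measured in \cite{Cost}, and it is reduced in \cite{Value} by changing the discrete space.

These memory estimates count the entries of the factors, and so do the classical lower bounds \cite{George,HMR,LRT}. A solver, however, is not obliged to keep the factors. In two dimensions, Eisenstat, Schultz and Sherman \cite{ESS} discard and recompute them, which makes the memory of nested dissection linear at the price of a constant factor in FLOPS. Their scheme still stores the largest frontal matrix, as do the traversals of the elimination tree studied by Liu \cite{Liu}. In three dimensions that one matrix is of the same order of size as the whole factor. The question is therefore whether recomputation inside the fronts can bring the memory down further.

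We show that dividing the memory by $t$ multiplies the FLOPS by $2^{\Theta(t)}$. The solvers considered evaluate the classical elimination formulas for one ordering of the unknowns. The ordering, the schedule, the order of summation and the amount of recomputation are arbitrary, and the matrix can be read without being stored. Theorem~\ref{t:lower} states that, for any symmetric sparsity pattern, a front of order $k$ and a memory of $M\ge k$ words force $c\,k^32^{ck^2/M}$ FLOPS. Theorem~\ref{t:mesh} gives a solver with a matching bound for B-splines on sufficiently fine structured meshes, for all $M\ge CN$. Here and below, $c$ and $C$ are positive absolute constants. In three dimensions, the least memory that allows polynomial time is then $\Theta(p^2N^{4/3}/\log N)$ for $C^{p-1}$ spaces, while linear memory costs $2^{\Theta(p^2N^{1/3})}$ FLOPS.

Earlier lower bounds for elimination with limited memory are of a different size. Communication bounds \cite{HK,BDHS,Kwas} assume an unlimited secondary memory and are polynomial. The time--space trade-offs known for matrix problems on general machines are also polynomial \cite{Abrahamson}. The closest result is that of Tompa \cite{Tompa}: on matrices of order $k$, Warshall's algorithm needs space $\Omega(k)$, and transitive closure by repeated squaring needs superpolynomial time in space $o(k)$. Exponential trade-offs are known for specially constructed computation graphs \cite{LT}. We know of no earlier superpolynomial bound for Gaussian elimination with memory between $k$ and $k^2$. Our proof borrows three devices. These are the division of a program into segments \cite{HK}, the argument by the last open path \cite{PH,Cook}, and the combination of a random restriction with a union bound over time, which is familiar from proof complexity \cite{BenSasson,BBI}. The new ingredient is a random tree of dependencies inside a front.

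Section~\ref{s:alg} describes the solvers and the dependencies among the numbers they compute. Section~\ref{s:cost} bounds the cost of a single front, then treats the whole multi-frontal solver, and ends with the estimates for $C^0$ and $C^{p-1}$ spaces.

\section{Multi-frontal direct solvers with recomputation}\label{s:alg}

\subsection{The elimination formulas}

Let $A$ be an $N\times N$ matrix with a symmetric sparsity pattern, and let $G$ be the graph of that pattern. Fix an ordering of the unknowns, used for both rows and columns, and suppose that its pivots are nonzero. This holds for every ordering if $A$ is positive definite. Eliminating an unknown joins all its later neighbours to each other, and the graph obtained at the end is the \emph{filled graph}. The \emph{front} of an unknown consists of that unknown and its later neighbours in the filled graph. Its members are pairwise adjacent in the filled graph, and their number is the \emph{order} of the front.

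The factors of $A=LU$ are given by
\begin{equation}\label{e:lu}
U_{ji}=A_{ji}-\sum_{l<j}L_{jl}U_{li}\quad(j\le i),\qquad
L_{ij}=\Big(A_{ij}-\sum_{l<j}L_{il}U_{lj}\Big)\Big/U_{jj}\quad(j<i).
\end{equation}
Left-looking, right-looking, frontal and multi-frontal \cite{DR} solvers differ in when these products are formed and how the sums are bracketed.

The operation count in \cite{CPPC} uses a block variant, which we include. It factors a pivot block, applies the inverse of that block to the rest of its rows by two substitutions, and multiplies the result by the rest of its columns. Partition the ordering into consecutive blocks. Write $l\sim j$ if $l$ and $j$ lie in the same block, and $l\ll j$ if $l$ lies in an earlier block than $j$. The formulas are
\begin{equation}\label{e:block}
\begin{aligned}
S_{ij}&=A_{ij}-\sum_{l\ll\min(i,j)}S_{il}Z_{lj},\\
U_{ji}&=S_{ji}-\sum_{l<j,\ l\sim j}L_{jl}U_{li} &&(j\le i),\\
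L_{ij}&=\Big(S_{ij}-\sum_{l<j,\ l\sim j}L_{il}U_{lj}\Big)\Big/U_{jj} &&(j<i,\ j\sim i),\\
Z_{ji}&=\Big(U_{ji}-\sum_{l>j,\ l\sim j}U_{jl}Z_{li}\Big)\Big/U_{jj} &&(j\ll i).
\end{aligned}
\end{equation}
With a single block, \eqref{e:block} reduces to \eqref{e:lu}.

\subsection{Programs with limited memory}

A program with memory $M$ is a finite sequence of instructions acting on $M$ registers, each of which holds one scalar. An instruction makes a copy or performs one arithmetic operation, and writes the result to a register. Its operands are registers, constants or input data. The inputs are the right-hand side and the entries of $A$, or their element contributions. They may be read at any time and occupy no register. Thus $M$ counts all writable storage for scalars, whether in core or on disk. We write $T$ for the number of arithmetic operations.

\begin{definition}\label{d:program}
A program is an \emph{elimination program} if, for some ordering and some block partition, it obtains each structurally nonzero entry of $U$ at least once from the inputs by means of \eqref{e:block}. Any entry may be evaluated any number of times. The terms of a sum may be added in any order and with any bracketing, and these may change from one evaluation to the next. Partial sums may be kept, copied and reused. Terms that are known to vanish may be omitted, except those whose three indices are pairwise adjacent in the filled graph. The program may also execute any other instructions.
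\end{definition}

The condition on omitted terms holds for \eqref{e:lu} when only structural zeros are skipped. It holds for \eqref{e:block} when frontal matrices are treated as dense. Nothing has to be stored: an entry of $U$ may be overwritten as soon as it appears.

The result of an instruction is called a \emph{value}. Different instructions give different values, even when the numbers are equal. Each product, partial sum and result in \eqref{e:block} belongs to one position $(i,j)$ of the matrix, and we give it the unordered pair $\{i,j\}$ as its \emph{label}. Copying preserves labels. A value which is the result of one of the formulas is a \emph{copy} of the corresponding entry.

A \emph{path} is a sequence of one or more values in which each is an operand of the next. We say that $u$ \emph{reaches} $v$ \emph{through} a set of labels if there is a path from $u$ to $v$ all of whose values have labels in that set.

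\subsection{Dependencies within a front}

The lower bound uses only the following facts about the formulas.

\begin{lemma}\label{l:dep}
Let $j<i$ be members of a front, and let $v$ be a copy of $U_{ji}$.
\begin{enumerate}
\item[(i)] For every member $l<j$ of the front, a product with summation index $l$ reaches $v$ through the label $\{i,j\}$.
\item[(ii)] For all members $l<m<j$ of the front there is a product $w$, with operands $x$ and $y$, such that
\begin{itemize}
\item $w$ reaches $v$ through the labels $\{i,j\}$ and $\{i,l\}$;
\item a copy of $U_{mi}$ reaches $x$ through the label $\{i,m\}$;
\item a copy of $U_{lm}$ reaches $y$ through the labels $\{l,m\}$ and $\{j,m\}$.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
All terms named below have their three indices in the front, so none of them is omitted. For (i), take $L_{jl}U_{li}$ if $l\sim j$, and take the term $S_{jl}Z_{li}$ of $S_{ji}$ if $l\ll j$.

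For (ii), note that every copy of an entry of $Z$ is reached from a copy of the entry of $U$ in the same position, through their common label. There are three cases.

If $m\sim j$, let $w$ be the term $L_{jm}U_{mi}$ used for $v$, with $x=U_{mi}$ and $y=L_{jm}$. If $l\sim m$, the evaluation of $y$ contains $L_{jl}U_{lm}$. If $l\ll m$, it contains $S_{jm}$, and hence $S_{jl}Z_{lm}$.

If $l\ll m\ll j$, let $w$ be the term $S_{jm}Z_{mi}$ used for $v$, with $x=Z_{mi}$ and $y=S_{jm}$. The evaluation of $y$ contains $S_{jl}Z_{lm}$.

If $l\sim m\ll j$, then $v$ uses the term $S_{jl}Z_{li}$. Let $w$ be the term $U_{lm}Z_{mi}$ used for this copy of $Z_{li}$, with $x=Z_{mi}$ and $y=U_{lm}$.

In each case the three paths have the stated labels.
\end{proof}

The lemma also holds for the Cholesky and $LDL^T$ factorizations, if $U_{ji}$ is read as the completed sum for position $(i,j)$ before it is scaled. That sum contains a product of the scaled sums for $(i,m)$ and $(j,m)$, and the second of these uses the sum for $(m,l)$. The lower bounds below therefore apply to these factorizations too.

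\section{Computational complexity and memory usage}\label{s:cost}

\subsection{Cost of a single front}

\begin{theorem}\label{t:lower}
Suppose that the ordering of an elimination program has a front of order $k\ge3$, and that the program has memory $M\ge k$. Then
\[
T\ \ge\ 2^{-17}\,k^3\,2^{\,k^2/(2^{14}M)} .
\]
\end{theorem}

Every ordering has a front whose order exceeds the treewidth of $G$, so the theorem gives a bound for all orderings at once. In the proof we choose a random binary tree of dependencies. When its last leaf is computed, every branch that leaves the path to that leaf must be represented in memory. Any one state of the memory is exponentially unlikely to meet this requirement, so the program must pass through exponentially many states.

\begin{proof}
Number the members of the front $1,\dots,k$ in their order of elimination. Put
\[
t=k^2/M,\qquad r=\lfloor t/2^{13}\rfloor .
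\]
Lemma~\ref{l:dep}(i) gives $T\ge\sum_{j<i}(j-1)=\binom k3\ge k^3/27$, which proves the theorem if $r=0$. Let $r\ge1$ and $b=\lfloor k/(8r)\rfloor$. Since $M\ge k$, we have $k/(8r)\ge2^{10}$, and so $b\ge k/(8\sqrt2\,r)$. Hence
\begin{equation}\label{e:param}
2(r+1)b\le k/2,\qquad rb^2\ge \frac{k^2}{128\,r}\ge 64M .
\end{equation}

\emph{Step 1: segments.}
Call $U_{ji}$ \emph{late} if $\lceil k/2\rceil<j<i\le k$. We cut the program into consecutive segments. A label is \emph{old} in a segment if a value with that label is in a register when the segment begins. A label is \emph{new} if it is not old and the segment produces a copy of a late entry with that label. A segment ends as soon as it has $M$ new labels, or when the program ends. The set $\Lambda$ of old and new labels of a segment satisfies $|\Lambda|\le2M$.

Suppose that $\{i,j\}$ is new because of a copy $v$ of $U_{ji}$. Each path to $v$ given by Lemma~\ref{l:dep}(i) lies inside the segment. Otherwise one of its values would be in a register at the beginning, and $\{i,j\}$ would be old. So the segment contains at least $j-1\ge k/2$ multiplications with this label. If there are $R$ segments, it follows that
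\begin{equation}\label{e:seg}
T\ge (R-1)\,Mk/2 .
\end{equation}
We shall prove that $R\ge2^r$.

\emph{Step 2: a random tree.}
By \eqref{e:param} we can choose disjoint intervals
\[
X_0>Y_0>X_1>Y_1>\dots>X_r>Y_r
\]
of $b$ indices each, all contained in $(\lceil k/2\rceil,k]$. We call them \emph{windows}. Take a complete binary tree of depth $r$. Draw $m_0\in X_0$ and $l_0\in Y_0$. For each node at depth $a-1$, where $1\le a\le r$, draw a pair $m\in X_a$, $l\in Y_a$. All these draws are uniform and independent.

We attach to each node a copy of a late entry. The root receives a copy of $U_{l_0m_0}$. Suppose that a node has received a copy $v$ of $U_{ji}$ and has drawn $(m,l)$. Then $l<m<j$, and we fix a product $w$ and three paths as in Lemma~\ref{l:dep}(ii). Child $0$ of the node receives the copy of $U_{mi}$, and child $1$ receives the copy of $U_{lm}$. Different nodes may receive the same value.

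Passing to child $0$ preserves the column $i$. The whole path from child $0$, by way of $x$ and $w$, to its parent has its labels among
\begin{equation}\label{e:zero}
\{i,m\},\quad\{i,l\},\quad\{i,j\}.
\end{equation}

\emph{Step 3: side paths.}
Fix a word $\omega\in\{0,1\}^r$. It describes a route from the root to a leaf, which we call the \emph{spine}. Let the spine node at depth $a$ carry a copy of $U_{j_ai_a}$. For $a\ge1$, let $(m_a,l_a)$ be the pair drawn by the spine node at depth $a-1$, and let $w_a$ be the product of that node. With the convention $\omega_0=1$,
\begin{equation}\label{e:spine}
(j_a,i_a)=
\begin{cases}
(m_a,\ i_{a-1})&\text{if }\omega_a=0,\\
(l_a,\ m_a)&\text{if }\omega_a=1.
\end{cases}
\end{equation}

For $1\le a\le r$, start at the sibling of the spine node at depth $a$, and pass to child $0$ repeatedly until a leaf is reached. Let $P_a$ be the collection of indices drawn by the nodes on this descent. It has one member in each window $X_{a'}$ and $Y_{a'}$ with $a'>a$. The draws in $P_1,\dots,P_r$ and those on the spine are all different random variables.

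The \emph{side path} $\Pi_a$ is the path of values from this leaf up to the sibling, and from there to the corresponding operand of $w_a$. It does not include $w_a$. By Lemma~\ref{l:dep}(ii) and \eqref{e:zero}, every label on $\Pi_a$ has the form $\{c_a,z\}$, where
\begin{equation}\label{e:list}
\begin{aligned}
c_a&=m_a, & z&\in\{j_{a-1},l_a\}\cup P_a &&\text{if }\omega_a=0,\\
c_a&=i_{a-1}, & z&\in\{m_a\}\cup P_a &&\text{if }\omega_a=1.
\end{aligned}
\end{equation}
For a set $\Lambda$ of labels, let $E_a(\omega,\Lambda)$ be the event that one of the pairs listed in \eqref{e:list} belongs to $\Lambda$. This event is defined by the random indices alone.

\emph{Step 4: the last leaf.}
We claim that, for every outcome of the draws, there are a word $\omega$ and a segment with label set $\Lambda$ such that $E_1(\omega,\Lambda),\dots,E_r(\omega,\Lambda)$ all hold.

Choose a leaf whose value is produced last. Let $\omega$ be its address, and take the segment in which that value is produced. This value reaches every $w_a$, so no $w_a$ is produced before the segment. The first value of $\Pi_a$ belongs to a leaf, so it is not produced after the segment. If it is produced inside the segment, its label is old or new, because it is a copy of a late entry. If it is produced before the segment, then the path $\Pi_a$ followed by $w_a$ crosses the beginning of the segment. Some value of $\Pi_a$ is in a register at that moment, and its label is old. In both cases $E_a(\omega,\Lambda)$ holds.

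\emph{Step 5: the probability for one word and one segment.}
Fix $\omega$ and $\Lambda$, and write $E_a=E_a(\omega,\Lambda)$. If $\omega_a=0$, then $c_a=m_a$. If $\omega_a=1$, then \eqref{e:spine} gives $c_a=m_{a'}$, where $a'$ is the last index before $a$ with $\omega_{a'}=1$. Thus $c_1,\dots,c_r$ are drawn from different windows.

For a given $a$, the partners $z$ in \eqref{e:list} are drawn from different windows, none of which is the window of $c_a$. Each listed pair is therefore uniform on the $b^2$ pairs between two windows. If $n_a$ labels of $\Lambda$ have an index in the window of $c_a$, then $\Pr(E_a)\le n_a/b^2$. A label has at most two indices, so
\begin{equation}\label{e:sum}
\sum_{a=1}^r\Pr(E_a)\le\frac{2|\Lambda|}{b^2}\le\frac{4M}{b^2}.
\end{equation}

Next we list the events that use each variable, by \eqref{e:spine} and \eqref{e:list}.
\begin{itemize}
\item The variables in $P_a$ are used only by $E_a$.
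\item The variable $l_a$ is used only by $E_a$ if $\omega_a=0$, and at most by $E_{a+1}$ if $\omega_a=1$.
\item The variable $m_a$ is used by $E_a$ when $a\ge1$, and by at most one later event. If $\omega_a=0$, that event can only be $E_{a+1}$. If $\omega_a=1$, it is $E_{a'}$ for the first $a'>a$ with $\omega_{a'}=1$.
\end{itemize}
Join two events when they share a variable. Each event is joined to at most one later event, so the resulting graph is a forest. Colour it with two colours. Events of one colour depend on disjoint sets of variables and are independent. The probability of $E_1\cap\dots\cap E_r$ is thus at most the product of the probabilities in either colour class, and hence at most the geometric mean of the two products. By the inequality of arithmetic and geometric means, \eqref{e:sum} and \eqref{e:param},
\[
\Pr(E_1\cap\dots\cap E_r)\le\prod_{a=1}^r\Pr(E_a)^{1/2}
\le\Big(\frac{4M}{rb^2}\Big)^{r/2}\le4^{-r}.
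\]

\emph{Step 6: conclusion.}
There are $2^r$ words and $R$ segments. Steps 4 and 5 give $1\le R\,2^r4^{-r}$, that is, $R\ge2^r$. Now use \eqref{e:seg}, together with $Mk=k^3/t$, $t<2^{13}(r+1)$ and $r+1\le2^{1+r/2}$:
\[
T\ge2^{r-2}Mk\ge\frac{2^{r}k^3}{2^{15}(r+1)}\ge2^{-16}k^3\,2^{r/2}\ge2^{-17}k^3\,2^{t/2^{14}}. \qedhere
\]
\end{proof}

\subsection{Cost of the multi-frontal solver}

Consider a structured mesh with $n$ elements in each of $d\in\{2,3\}$ directions. Take the tensor-product B-splines of degree $p$ and continuity $C^{s-1}$, where $1\le s\le p$. The two cases of \cite{CPPC} are $s=1$ and $s=p$. Put $\mu=p+1-s$. In one direction there are $\nu=n\mu+s$ B-splines, and those that are nonzero on element $e\in\{0,\dots,n-1\}$ have the indices
\begin{equation}\label{e:elem}
e\mu+1,\ \dots,\ e\mu+\mu+s .
\end{equation}
There are $N=\nu^d$ unknowns. Two of them are adjacent in $G$ when their supports share an element. The number of supports that cross an interior mesh plane is
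\[
F=s\,\nu^{d-1}=s\,N^{(d-1)/d},
\]
and $F\le N\le F^2$.

\begin{theorem}\label{t:mesh}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every ordering, every elimination program with memory $M\ge N$ satisfies
\[
T\ge c\,F^3\,2^{cF^2/M}.
\]
\item[(b)] Suppose that $n\ge p^2$ if $d=3$, and that $n\ge p^4$ if $d=2$. Suppose also that the pivots of the nested dissection ordering defined below are nonzero. Then for every $M\ge CN$ an elimination program with memory $M$ solves the linear system with
\[
T\le C\,F^3\,2^{CF^2/M}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
We find a large front by a separator argument of the classical kind \cite{HMR,LRT}. Let $j$ be the first unknown whose component $D$ in the subgraph induced by $\{1,\dots,j\}$ has more than $N/2$ vertices. It exists because $G$ is connected. The front $K$ of $j$ consists of $j$ and the neighbours of $D$ outside $D$ \cite{RTL}. Each component of $G-K$ lies in $D\setminus\{j\}$ or outside $D$, and so has at most $N/2$ vertices.

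Identify the unknowns with $\{1,\dots,\nu\}^d$. By \eqref{e:elem}, two points at distance at most $s$ on a coordinate line are adjacent. If such a line contains fewer than $s$ points of $K$, its other points lie in one component of $G-K$.

Choose two points independently and uniformly, and pass from the first to the second by changing one coordinate at a time. This uses $d+1$ uniformly distributed points and $d$ uniformly distributed lines. Call it a failure if one of the points lies in $K$, or one of the lines contains at least $s$ points of $K$. Failure has probability at most
\[
\frac{(d+1)|K|}{\nu^d}+\frac{d\,|K|}{s\,\nu^{d-1}}\le\frac{(2d+1)|K|}{F}.
\]
Without failure, the two points lie in one component of $G-K$, an event of probability at most $1/2$. Hence $|K|\ge F/14$.

The unknowns of one element are pairwise adjacent, so some front has order at least $(p+1)^d\ge4$. The largest front therefore has an order $k$ with $\max(4,F/14)\le k\le N\le M$, and Theorem~\ref{t:lower} applies.
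\end{proof}

\begin{proof}[Proof of (b)]
For each $t$ with $1\le t\le F^2/N$ we construct a program with memory at most $C_0F^2/t$ and with $2^{\bigO(t)}F^3$ operations, where $C_0$ is absolute. For $M\ge C_0N$, the choice $t=\max(1,C_0F^2/M)$ then proves the claim. The program evaluates \eqref{e:lu}.

\emph{The ordering.}
The whole mesh is the box of level $0$. The children of a box are obtained by bisecting each of its sides that has at least two elements. At level $q$ there are at most $2^{dq}$ boxes, with sides of at most $e_q=\lceil n/2^q\rceil$ elements. We stop at the first level $q_1$ with $e_{q_1}\mu\le p$, so that $q_1\le\lceil\log_2n\rceil$. Each unknown is eliminated at the deepest box that contains its support, and children precede their parent.

The frontal matrix of a box $Q$ is indexed by the unknowns eliminated at $Q$, together with those whose support shares an element with $Q$ and is not contained in $Q$. It contains every structurally nonzero factor entry in the rows and columns eliminated at $Q$. At level $q_1$ its order is at most $(2p)^d$.

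At a level $q<q_1$, each of these supports crosses a face of $Q$ or a bisecting plane. At such a level $e_q\mu>p$, so $e_q\ge2$ and $e_q\le2n/2^q$. The order of the frontal matrix is therefore at most
\begin{equation}\label{e:front}
3d\,s\,(e_q\mu+s)^{d-1}\le3d\,s\,(4\nu/2^q)^{d-1}=\bigO\big(F\,2^{-(d-1)q}\big).
\end{equation}
The same inequalities give $2^{q_1}\le4\nu/p$, so the last level has $\bigO(N/p^d)$ boxes.

Since $s\mu\ge p$, we have $s\nu\ge pn$. The ratio $F^3/(Np^{2d})$ is thus at least $n^3/p^3$ for $d=3$, and at least $n/p^3$ for $d=2$. The assumption on $n$ now gives
\begin{equation}\label{e:fine}
p^{2d}\le N\le F^2/t,\qquad (q_1+1)\,Np^{2d}=\bigO(F^3).
\end{equation}

\emph{Small boxes.}
Let $q_0=\min\{q_1,\lceil(\log_2t)/(2d-2)\rceil\}$. Boxes of level at least $q_0$ are \emph{small}, and the others are \emph{large}. There are $\bigO(2^{dq_0})=\bigO(t)$ boxes of level at most $q_0$.

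For a small box $Q$, let $\textsc{Front}(Q)$ be the usual depth-first multi-frontal elimination of $Q$ and its descendants, with the factors of the descendants discarded, as in \cite{ESS}. An entry of $A$ is assembled at the box where the earlier of its two indices is eliminated. The routine returns the factor rows and columns of $Q$. It also returns the update matrix, whose entries are the sums $-\sum_lL_{il}U_{lj}$ over all $l$ eliminated at $Q$ or below.

The routine holds one frontal matrix for each level. By \eqref{e:front} and \eqref{e:fine} it needs $\bigO(F^2/t)$ words. Running it once on every box of level $q\ge q_0$ costs
\begin{equation}\label{e:level}
\bigO\Big(\sum_{q'\ge q}2^{dq'}F^32^{-3(d-1)q'}+Np^{2d}\Big)=\bigO\big(2^{-q}F^3+Np^{2d}\big).
\end{equation}

\emph{Large boxes.}
Split the unknowns eliminated at each large box into consecutive \emph{panels} of $b=\lceil F/t\rceil$ unknowns, the last of which may be shorter. Since $t\le F^2/N\le F$, we have $b\le2F/t$. Write $J\prec I$ if the panel $J$ precedes $I$ in the same box, or if the box of $J$ is a proper descendant of the box of $I$. By \eqref{e:front}, a chain in this partial order has at most $H=\bigO(F/b+q_0)=\bigO(t)$ panels. The total number of panels is $B=\bigO(t^2)$.

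\begin{algorithm}[ht]
\caption{$\textsc{Panel}(I,J)$ for $J\preceq I$, which returns $L_{IJ}$ and $U_{JI}$}\label{a:panel}
\begin{algorithmic}[1]
\State $X\gets A_{IJ}$, \ $Y\gets A_{JI}$
\For{each box $Q$ of level $q_0$}
  \State run $\textsc{Front}(Q)$, add its updates in $I\times J$ to $X$ and in $J\times I$ to $Y$, and discard the rest
\EndFor
\For{each panel $K\prec J$}
  \State $(L_{IK},U_{KI})\gets\textsc{Panel}(I,K)$
  \State $(L_{JK},U_{KJ})\gets\textsc{Panel}(J,K)$
  \State $X\gets X-L_{IK}U_{KJ}$, \ $Y\gets Y-L_{JK}U_{KI}$, and discard these four factors
\EndFor
\If{$I=J$}
  \State \Return the triangular factors of $X$
\Else
  \State $(L_{JJ},U_{JJ})\gets\textsc{Panel}(J,J)$
  \State \Return $XU_{JJ}^{-1}$ and $L_{JJ}^{-1}Y$, computed by substitution
\EndIf
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{a:panel} computes the factor entries of a pair of panels from the inputs. It is correct because, for a position in $I\times J$ or $J\times I$, a nonzero term of \eqref{e:lu} has its summation index in a small box, in a panel $K\pr\!\!\;ec J$, or in $J$. These three kinds of terms are handled by the first loop, the second loop and the last step.

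In a nested sequence of calls, the second argument decreases strictly, except for steps from $(I,J)$ to $(J,J)$, which occur at most once for each $J$. The recursion therefore has depth at most $2H$. Each active call holds $\bigO(b^2)$ words, and only one of them is running $\textsc{Front}$ at any time. The memory is
\[
\bigO(Hb^2+F^2/t)=\bigO(F^2/t).
\]

Given the initial call, a nested sequence is determined by its last second argument and by one of five choices for each of the at most $H$ panels at or above that argument. Such a panel is either skipped, or entered by one of the two calls in the loop, with or without a following diagonal step. There are thus at most $B\,5^H=2^{\bigO(t)}$ calls. Apart from its recursive calls, each costs $\bigO(F^3+Bb^3)=\bigO(F^3)$, by \eqref{e:fine} and \eqref{e:level}.

\emph{The solution.}
We keep one vector of length $N\le F^2/t$, and perform forward and backward substitution on it in place. When the factor rows and columns of a small box are needed, we generate them with $\textsc{Front}$. When those of a pair of panels are needed, we generate them with $\textsc{Panel}$. Each box and each pair is needed once in each substitution. By \eqref{e:fine} and \eqref{e:level}, the small boxes cost $\bigO(F^3)$ in total. The at most $2B^2$ calls of $\textsc{Panel}$ cost $2^{\bigO(t)}F^3$.
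\end{proof}

This solver makes no approximation, and it repeats the same operations each time it recomputes an entry. In floating point arithmetic it therefore returns exactly what an ordinary $LU$ solver with the same ordering and the same order of summation would return.

\subsection{Other meshes}

Algorithm~\ref{a:panel} does not depend on the mesh. The next statement shows that the exponent in Theorem~\ref{t:lower} is sharp, up to a constant factor and an added $\bigO(\log N)$, whenever $M\ge CN$ and the height of the elimination tree is comparable to the order of the largest front.

\begin{proposition}
Suppose that, for an ordering with nonzero pivots, each path from the root to a leaf of the elimination tree has at most $h$ unknowns. For every $M\ge CN$, an elimination program with memory $M$ solves the system with $T\le CN^{C}2^{Ch^2/M}$.
\end{proposition}

\begin{proof}
Split the tree into paths by joining each vertex to one child with a largest subtree. A path from the root meets at most $1+\log_2N$ of these paths, each in its top part. Cut each of them, from the top, into panels of $b$ unknowns, the last of which may be shorter. The panels form a tree of height $H\le h/b+1+\log_2N$, and we let $\prec$ be its descendant relation. Renumber the unknowns so that each panel is consecutive and follows its descendants. Every unknown still precedes its ancestors, so the factors are only permuted.

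Use Algorithm~\ref{a:panel} without its first loop. The previous count gives memory $\bigO(N+Hb^2)$ and, for $b\le N$, at most $CN^{C}5^H$ operations. Choose the integer $b\ge1$ as a small constant multiple of $\min\{M/h,\,(M/(1+\log_2N))^{1/2},\,N\}$, rounded up. Then the memory is at most $M$, and the inequality of arithmetic and geometric means gives $H=\bigO(h^2/M+1+\log N)$.
\end{proof}

\subsection{Estimates for B-spline spaces}

Let $T(M)$ be the least number of FLOPS of an elimination program with memory $M$ that solves the system, taken over all orderings. We assume that $A$ is positive definite, that the mesh is as fine as Theorem~\ref{t:mesh}(b) requires, and that $M\ge CN$. The following estimates hold up to absolute constant factors.

\paragraph{Estimates for 2D $C^0$ B-splines}
Here $F^2=N$, so $T(M)=N^{3/2}$ already with linear memory. This is the classical situation of \cite{HMR,ESS}.

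\paragraph{Estimates for 2D $C^{p-1}$ B-splines}
\[
T(M)=p^3N^{3/2}\,2^{\Theta(p^2N/M)} .
\]
With a fixed number of words per unknown, the slowdown is $2^{\Theta(p^2)}$.

\paragraph{Estimates for 3D $C^0$ B-splines}
\[
T(M)=N^{2}\,2^{\Theta(N^{4/3}/M)} .
\]

\paragraph{Estimates for 3D $C^{p-1}$ B-splines}
\[
T(M)=p^3N^{2}\,2^{\Theta(p^2N^{4/3}/M)} .
\]

\paragraph{Memory for polynomial time in 3D}
Fix $\gamma,\varepsilon>0$ and let $N$ be large. If $T\le N^\gamma$, then Theorem~\ref{t:mesh}(a), applied with $\max(M,N)$ registers, gives
\[
M\ge \frac{c\,s^2N^{4/3}}{\gamma\log N}.
\]
Conversely, Theorem~\ref{t:mesh}(b) gives $T=\bigO(s^3N^{2+\varepsilon})$ with $M=\bigO\big(s^2N^{4/3}/(\varepsilon\log N)\big)$.

\section{Conclusions}

For B-splines on sufficiently fine structured meshes, we have determined the trade-off between FLOPS and memory for classical elimination in a fixed ordering, up to constants, from linear memory upwards. Its form depends on the dimension and on the continuity. For $C^0$ spaces in two dimensions, linear memory comes at a constant cost. In three dimensions, a constant slowdown saves only a constant factor of memory, and a polynomial slowdown saves a factor of order $\log N$. The three-dimensional memory estimates of \cite{CPPC} are therefore nearly necessary even for solvers that keep no factors. The factor $p^2$ by which $C^{p-1}$ spaces exceed $C^0$ spaces in memory reappears, when memory is short, in the exponent of the running time.

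The results are asymptotic, and we have not tried to optimize the constant $2^{-14}$ in Theorem~\ref{t:lower}. The lower bounds concern the programs of Definition~\ref{d:program} and their symmetric variants. They do not apply to iterative methods, to solvers that compress their fronts \cite{MO}, or to fast matrix multiplication. We leave open whether they extend to solvers that form explicit inverses of pivot blocks, or that combine values obtained from different orderings.

\end{document}
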